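# When the Generalized Hopf Formula Solves a Non-convex State-dependent Hamilton–Jacobi Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow, Darbon, Osher and Yin proposed a Hopf-type maximization principle that reduces a state-dependent Hamilton–Jacobi equation with convex initial data to an optimization over one vector. They proved a discrete version for Hamiltonians that are concave in the state and convex in the momentum, and conjectured a non-convex extension.

We determine how far convexity in the momentum can be removed. We give a condition, pointwise in state and time and involving only $H$ and its first derivatives, which every smooth Hamiltonian must satisfy if the principle is to hold for all convex data. For Hamiltonians that are concave in the state and nondegenerate in the momentum, with standard growth, the condition is necessary and sufficient, and the principle then holds for all time.

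We evaluate the condition in two cases. For $H=h(p)-W(x)$ with $W$ convex, Lipschitz and coercive, the principle holds if and only if $h$ is convex, concave or quadratic. For games with quadratic control costs, the condition becomes a matrix inequality on a null cone. We also show that the conjecture is false as stated.

**Mathematics Subject Classification:** 35F21, 35D40, 49L25, 49N70.

## 1 Introduction

Hamilton–Jacobi equations from control and differential games often have too many variables to be solved on a grid. If the Hamiltonian depends only on the momentum and the initial data are convex, Hopf's formula [2, 3] gives the solution at each point by a $d$-dimensional maximization. It requires no convexity of the Hamiltonian, so it applies to games.

Chow, Darbon, Osher and Yin [1] proposed a version for the state-dependent problem
$$
\varphi_t+H(x,\nabla_x\varphi,t)=0\ \text{ in }\mathbb R^d\times(s,\infty),\qquad \varphi(\cdot,s)=g,\tag{1.1}
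$$
with $g$ convex. Given $(x,t)$ and $v\in\mathbb R^d$, let $(\gamma,p)$ be the characteristic
$$
\dot\gamma=H_p,\qquad \dot p=-H_x,\qquad \gamma(t)=x,\quad p(t)=v.
$$
Their **maximization principle** asserts that the viscosity solution $\varphi$ equals
$$
U(x,t)=\sup_{v\in\mathbb R^d}\mathcal G(v),\qquad 
\mathcal G(v)=\langle x,v\rangle-g^*(p(s))-\int_s^t\big(H-\langle H_x,\gamma\rangle\big)\,dr.\tag{1.2}
$$
In [1, §3.4] a time-discrete form is proved for control Hamiltonians that are convex in $p$ and concave in $x$, under smoothness and coercivity assumptions. It is conjectured there that, for non-convex $H$, the formula holds for short time whenever $v\mapsto H-\langle H_x,x\rangle$ is pseudoconvex on the set of maximizers.

Throughout this paper $H\in C^\infty(\mathbb R^d\times\mathbb R^d\times\mathbb R)$. We call $H$ **Hopf-exact** if $U=\varphi$ for all $x$, all $s<t$ and all convex Lipschitz $g$.

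To state the criterion, fix $(x,t)$ and suppress it from the notation. For a finitely supported probability measure $\mu$ on momentum space, with mean $\bar p$, put
$$
V=\int|p-\bar p|^2d\mu,\qquad E=H(\bar p)-\int H\,d\mu,\qquad D=\int F\,d\mu-F(\bar p),
$$
where
$$
F(p)=\big\langle H_x(p),\,H_p(p)-2H_p(\bar p)\big\rangle-H_t(p).
$$
The inequality $E\ge0$ is the entropy condition at a convex corner. The quantity $D$ will turn out to be the rate of change of $E$ when the faces of the corner are flat. Write $\mathcal P(S)$ for the finitely supported probability measures on a set $S$.

**Condition $P(R,\varepsilon)$.** There is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, all $|x|,|t|\le R$ and all finite $S\subset\{|p|\le R\}$,
$$
\lambda E\ge D+\varepsilon V\ \text{ on }\mathcal P(S)\quad\Longrightarrow\quad E\ge0\ \text{ on }\mathcal P(S).\tag{1.3}
$$
**Condition (P)** means that $P(R,\varepsilon)$ holds for all $R,\varepsilon>0$. It involves no initial data, characteristics or maximizers.

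Our results are as follows.

1. **The criterion** (Theorems 3.4 and 3.5). Condition (P) is always necessary. If $H$ is nondegenerate in $p$, then (P) is equivalent to short-time validity for strongly convex data. If $H$ is also concave in $x$ and has standard growth, then
$$H\text{ is Hopf-exact}\iff\text{(P)}.$$
A simple sufficient condition covers degenerate Hamiltonians.

2. **Separable Hamiltonians** (Theorem 4.2). Let $W$ be convex, Lipschitz and coercive. Then $h(p)-W(x)$ is Hopf-exact if and only if $h$ is convex, concave or a quadratic polynomial. No nondegeneracy is assumed.

3. **Quadratic games** (Theorem 4.3). For $H=\frac12\langle Ap,p\rangle+\langle b,p\rangle+c$ with $A(x,t)$ invertible and indefinite, (P) holds if and only if $A$ does not depend on $x$ and $2\langle b_xAe,e\rangle\ge\langle A_te,e\rangle$ whenever $\langle Ae,e\rangle=0$.

4. **The conjecture fails** (Theorem 5.1), already for $H=x(\cos p-2)$ and smooth data.

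We do not treat nonsmooth Hamiltonians, or the cost of finding the global maximum in (1.2).

Section 2 recalls standard facts and earlier work. Section 3 proves the criterion, Section 4 evaluates it, and Section 5 gives the counterexample.

## 2 Review of Viscosity Solutions and Hopf-type Formulae

### 2.1 Viscosity solutions

Global statements use the following growth assumption.

**(H1)** For each $R$ there is $K$ such that $|H_x|\le K(1+|p|)$ for $|t|\le R$, and $|H_p|\le K(1+|x|)$ for $|p|,|t|\le R$.

Under (H1) characteristics exist for all time, and the following facts are standard [11, 12, 13].

**(F1)** For Lipschitz $g$, problem (1.1) has a unique viscosity solution that is Lipschitz in $x$ uniformly on bounded time intervals. It satisfies $1+\operatorname{Lip}\varphi(\cdot,t)\le(1+\operatorname{Lip}g)e^{K(t-s)}$.

**(F2)** Suppose $|H_p|\le c(1+|x|)$ for $|p|\le L$ and times in $[a,b]$, and let
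$$\Omega_r=\{x:1+|x|<\rho e^{-c(r-s)}\}.$$
Consider a subsolution and a supersolution that are continuous on $\{(x,r):x\in\overline\Omega_r,\ a\le r\le b\}$ and $L$-Lipschitz in $x$. If the subsolution lies below the supersolution at $r=a$, it does so on the whole set.

Write $I=\int_s^t(\langle p,\dot\gamma\rangle-H)\,dr$ for the action of a characteristic. Integration by parts gives
$$
\mathcal G(v)=\langle p(s),\gamma(s)\rangle-g^*(p(s))+I.\tag{2.1}
$$
In particular, $\mathcal G(v)=g(\gamma(s))+I$ when $p(s)\in\partial g(\gamma(s))$.

### 2.2 Earlier work

Rockafellar and Wolenski [4] developed the duality theory for Hamiltonians that are convex in $p$ and concave in $x$. Yegorov and Dower [5] justified the Lax-type companion of (1.2) for Hamiltonians that are convex or concave in $p$. For games they survey special linear classes and point out that wider classes remain to be treated. Laurière and Yang [6] treat the generalized Hopf formula in stochastic optimal control, where it yields lower bounds. For $H=H(p,t)$, see Rublev [7], who is the origin of the pseudoconvexity hypothesis, and Hoang and Nam [8].

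The closest works in method are those of Bernard [9] and Roos [10]. Bernard represents variational solutions with semiconcave data, for short time, as envelopes of classical solutions. He also gives entropy conditions under which such an envelope is a viscosity solution. Lemma 3.1 adapts these results. The entropy conditions must be checked at the singularities of each solution, and our task is to convert them into a condition on $H$ alone.

Roos shows that, for $H(p)$ neither convex nor concave, some viscosity solution leaves the wavefront. Her data cannot be convex, because Hopf's formula holds for every $H(p)$. In Theorem 4.2 we use her dichotomy for such functions and her device of a chord tangent at one end.

## 3 Validity of the Maximization Principle

### 3.1 Assumptions and notation

Besides (H1) and (P), we consider the following assumptions.

**(H2)** $H$ is concave in $x$.

**(H3)** For each $(x,t)$, the map $p\mapsto H_p$ is injective and $\det H_{pp}\ne0$.

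**(P′)** For each $R$ there is $\lambda\ge0$ such that $D\ge\lambda E$ whenever $E<0$, $|x|,|t|\le R$ and $\mu$ is supported in $\{|p|\le R\}$.

Assumption (H3) allows any signature of $H_{pp}$. It holds, for instance, if $H$ is strongly convex in some of the momenta and strongly concave in the others.

Put
$$Q=\int|H_p(p)-H_p(\bar p)|^2d\mu.$$
For a $C^2$ function $\psi$, Taylor's formula bounds the *Jensen gap*:
$$
\Big|\int\psi\,d\mu-\psi(\bar p)\Big|\le\tfrac12\sup|\nabla^2\psi|\;V,\tag{3.1}
$$
where the supremum is over the convex hull of the support. Thus $|E|,|D|,Q\le CV$ on bounded sets. Under (H3), compactness also gives $Q\ge c_0V$ on bounded sets, with $c_0>0$.

For $\mu_\theta=(1-\theta)\delta_{p_0}+\theta\delta_{p_1}$ we have $V=\theta(1-\theta)|p_1-p_0|^2$. The functions $E$ and $D$ are smooth in $(\theta,p_0,p_1)$ and vanish at $\theta=0,1$. Hence $E/V$ and $D/V$ extend continuously to $\{0\le\theta\le1,\ p_0\ne p_1\}$. Moreover,
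$$
\partial_\theta E|_{\theta=0}=\Gamma(p_0,p_1):=H(p_0)-H(p_1)+\langle H_p(p_0),p_1-p_0\rangle.\tag{3.2}
$$

Let $B_R$ be the open ball of radius $R\ge1$ about the origin. Call a function $\kappa$-convex if it remains convex after subtracting $\frac\kappa2|x|^2$. For $0\le\kappa\le1$, let $\mathcal C(R,\kappa)$ consist of the convex $R$-Lipschitz functions on $\mathbb R^d$ that are $\kappa$-convex on $B_{R+1}$. Fix a convex $(R+1)$-Lipschitz function $\omega_R$ equal to $\frac12|x|^2$ on $B_{R+1}$.

If $g\in\mathcal C(R,\kappa)$, then $\kappa(R+1)\le R$. Taking the supremum of supporting affine functions, we can therefore write
$$
g=f+\tfrac\kappa2|x|^2\ \text{ on }B_{R+1},\qquad f\text{ convex and }2R\text{-Lipschitz on }\mathbb R^d.\tag{3.3}
$$

Let $U_R$ be the supremum (1.2) restricted to $|v|\le R+1$. For $|x|,|s|\le R$ and small $t-s$, it is defined without any growth assumption. Under (H1), $U_R=U$ for small $t-s$ and all $R$-Lipschitz $g$, because $g^*(p(s))=+\infty$ unless $|p(s)|\le R$.

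### 3.2 Envelopes and a second-order expansion

Fix $R$, and multiply $H$ by a compactly supported cutoff equal to $1$ on $\{|x|,|p|,|t|\le10R\}$. For $|s|\le R$ and $0\le\kappa\le1$, let $u(x,t;q)$ be the classical solution with
$$u(x,s;q)=\tfrac\kappa2|x|^2+\langle q,x\rangle.$$
By the method of characteristics, it exists for $0\le t-s\le\tau_0(R,H)$ and is smooth in all variables and parameters. If $y=\gamma(s)$ is the foot of its characteristic through $(x,t)$, then
$$
u=\tfrac\kappa2|y|^2+\langle q,y\rangle+I,\qquad u_q=y,\qquad u_x=q+\kappa x+O(t-s).\tag{3.4}
$$
The last estimate holds uniformly in $C^2$ with respect to $(x,q)$.

Decrease $\tau_0\le1$ so that this error is at most $1/4$ and $\tau_0\sup|H_p|<1$. Then $q\mapsto u_x$ is a uniformly bi-Lipschitz diffeomorphism of $\mathbb R^d$. The cutoff has no effect for $|x|\le R+1$ and $|q|\le4R$. In this subsection $|x|\le R$, $\tau=t-s\le\tau_0$, and constants depend only on $R$ and $H$.

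**Lemma 3.1.** *Let $g\in\mathcal C(R,\kappa)$ and let $f$ satisfy (3.3). Then*
$$
U_R(x,t)=\max_q\{u(x,t;q)-f^*(q)\}.\tag{3.5}
$$
*Let $\mathcal M(x,t)$ be the set of momenta $u_x(x,t;q)$ of the maximizers. In $B_R\times(s,s+\tau_0)$, the function $U_R$ is a viscosity subsolution. It satisfies the supersolution condition at $(x,t)$ if and only if $E\ge0$ on $\mathcal P(\mathcal M(x,t))$.*

*Proof.* The maximum exists, since $f^*$ is lower semicontinuous with bounded domain. At a maximizer, $y=u_q\in\partial f^*(q)$, so $q\in\partial f(y)$. As $y\in B_{R+1}$, we get $p(s)=q+\kappa y\in\partial g(y)$, and the maximal value is $g(y)+I$.

Conversely, take a characteristic with $\gamma(t)=x$ and $p(s)\in\partial g(y)$, where $y=\gamma(s)$. Then $q=p(s)-\kappa y\in\partial f(y)$, and $g(y)+I=u(x,t;q)-f^*(q)$.

So the right side of (3.5) is the maximum of $g(y)+I$ over these characteristics. In particular, it does not depend on $\kappa$ or $f$. For $\kappa=0$ and $f=g$ it equals $U_R$, by (2.1) and (3.4).

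A continuous maximum of classical solutions is a subsolution. By Danskin's theorem, the directional derivative of (3.5) is the largest directional derivative among the maximizing functions. The space-time subdifferential of $U_R$ is therefore the convex hull of the compact set $\{(p,-H(x,p,t)):p\in\mathcal M(x,t)\}$. The supersolution inequality at its element $(\bar p,-\int H\,d\mu)$ is $E(\mu)\ge0$. ∎

The next lemma is the central computation. Its error is proportional to $V$, uniformly in the number of atoms and in their weights.

**Lemma 3.2.** *Let $\bar q=\sum\alpha_iq_i$ be a convex combination with $|q_i|\le4R$, and let $\mu=\sum\alpha_i\delta_{u_x(x,t;q_i)}$. With $E,D,Q$ evaluated at $(x,t,\mu)$,*
$$
u(x,t;\bar q)-\sum_i\alpha_iu(x,t;q_i)=-\tau E+\frac{\tau^2}2(D+\kappa Q)+O(\tau^3V).\tag{3.6}
$$

*Proof.* Put $u_i=u(\cdot,\cdot;q_i)$ and $\bar u=\sum\alpha_iu_i$. As functions of $(z,r)$, define
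$$
\Delta=u(z,r;\bar q)-\bar u,\qquad \xi=H_p(z,\nabla\bar u,r),\qquad J=H(z,\nabla\bar u,r)-\sum_i\alpha_iH(z,\nabla u_i,r).
$$
The variance of the $q_i$ is comparable to $V$. Hence (3.1) and (3.4) give $\nabla\Delta=O(\tau V)$.

With $\pi(q)=u_x(z,r;q)$, write
$$
J=\big[H(\pi(\bar q)-\nabla\Delta)-H(\pi(\bar q))\big]+\Big[H(\pi(\bar q))-\sum_i\alpha_iH(\pi(q_i))\Big].
$$
Up to sign, $\nabla\Delta$ and the second bracket are Jensen gaps in $q$ of smooth functions. So they are $O(V)$, together with their $(z,r)$-derivatives up to order two. The first bracket is the scalar product of $\nabla\Delta$ with a vector bounded in $C^2$. Thus $J$ is $O(V)$ in $C^2$.

Subtracting the equations for $u(\cdot,\cdot;\bar q)$ and the $u_i$ gives
$$
\Delta_r+\langle\xi,\nabla\Delta\rangle=-J+O(|\nabla\Delta|^2)=-J+O(\tau^2V).
$$
Let $\dot z=\xi(z,r)$ with $z(t)=x$, and put $j(r)=J(z(r),r)$. Then $j(t)=E$ and $j''=O(V)$. Since $\Delta(\cdot,s)=0$, integration along $z$ yields
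$$
\Delta(x,t)=-\tau E+\tfrac12\tau^2j'(t)+O(\tau^3V).\tag{3.7}
$$

It remains to compute $j'$. A superscript $i$ denotes evaluation at $\nabla u_i$, and a bar denotes evaluation at $\nabla\bar u$. Along $z$, the derivative of $\nabla u_i$ is $-H_x^i+\nabla^2u_i(\xi-H_p^i)$. Therefore
$$
\begin{aligned}
j'={}&\bar H_t+\langle\xi,\bar H_x\rangle-\sum_i\alpha_i\big(H_t^i+\langle\xi,H_x^i\rangle+\langle\xi-H_p^i,H_x^i\rangle\big)\\
&+\sum_i\alpha_i\big\langle\nabla^2u_i(\xi-H_p^i),\,\xi-H_p^i\big\rangle.
\end{aligned}
$$
At $r=t$ the first line equals $D$. The second equals $\kappa Q+O(\tau V)$, because $\nabla^2u_i=\kappa\,\mathrm{Id}+O(\tau)$. Substituting into (3.7) proves (3.6). ∎

If the $q_i$ are maximizers in (3.5), the left side of (3.6) is at most $f^*(\bar q)-\sum\alpha_if^*(q_i)\le0$. With $\lambda=2/\tau$, it follows that
$$
\lambda E\ge D+\kappa Q-C\tau V\qquad\text{on }\mathcal P(\mathcal M(x,t)).\tag{3.8}
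$$
Note that $\mathcal M(x,t)\subset B_{4R}$.

**Lemma 3.3.** *Let $\kappa_0>0$, and assume one of the following.*

*(a) (H3) and (P) hold.*

*(b) There are $\lambda_1\ge0$ and $\eta>0$ such that $D\ge\lambda_1E+\eta V$ whenever $E<\eta V$, $|x|,|t|\le5R$ and $\mu\in\mathcal P(B_{5R})$.*

*Then there is $\tau_1\in(0,\tau_0)$ such that, for $\kappa\ge\kappa_0$, $g\in\mathcal C(R,\kappa)$, $|x|,|s|\le R$ and $0<t-s\le\tau_1$,*
$$
E\ge0\ \text{ on }\mathcal P(\mathcal M(x,t)),\qquad \Gamma(p_0,p_1)>0\ \text{ for distinct }p_0,p_1\in\mathcal M(x,t).
$$

*Proof.* (a) Put $\varepsilon=\kappa_0c_0/3$. For small $\tau$, (3.8) gives $\lambda E\ge D+2\varepsilon V$ on $\mathcal P(\mathcal M(x,t))$, and $\lambda=2/\tau$ exceeds the threshold in $P(5R,\varepsilon)$. This proves the first assertion.

By continuity of $E/V$ and $D/V$, the inequality $\lambda E\ge D+\varepsilon V$ holds on $\mathcal P(\{p_0,p_1'\})$ for every $p_1'$ near $p_1$. So (1.3) and (3.2) give $\Gamma(p_0,p_1')\ge0$ for all such $p_1'$. If $\Gamma(p_0,p_1)=0$, then $p_1$ is a local minimum of $\Gamma(p_0,\cdot)$. This forces $H_p(p_0)=H_p(p_1)$, contrary to (H3).

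(b) For $\mu\in\mathcal P(\mathcal M(x,t))$, either $E\ge\eta V$, or (3.8) gives $(\lambda-\lambda_1)E\ge(\eta-C\tau)V$. For small $\tau$ we obtain $E\ge c(\tau)V$ with $c(\tau)>0$. Both assertions follow. ∎

### 3.3 The criterion for short time

We say that *the formula holds for short time on $\mathcal C(R,\kappa)$* if there is $\tau>0$ such that $U_R$ is a viscosity solution in $B_R\times(s,s+\tau)$ for all $|s|\le R$ and all $g\in\mathcal C(R,\kappa)$. By (3.5), $U_R$ attains the initial data continuously.

**Theorem 3.4.** *Let $H$ be any smooth Hamiltonian.*

*(i) If the formula holds for short time on $\mathcal C(R,\kappa)$ for all $R\ge1$ and $\kappa>0$, then (P) holds.*

*(ii) Under (H3), the converse is true.*

*(iii) If $P(5R,\varepsilon)$ holds for some $\varepsilon<0$, then the formula holds for short time on $\mathcal C(R,0)$, without (H3).*

*Proof.* Part (ii) follows from Lemmas 3.1 and 3.3(a). Part (iii) follows from Lemma 3.1 and (3.8) with $\kappa=0$, once $C\tau\le|\varepsilon|$ and $2/\tau\ge\lambda_0$.

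For (i), fix $R_0,\varepsilon>0$ and put $R=2R_0+1$. Choose $0<\kappa\le1/4$ such that $\kappa Q\le\varepsilon V/2$ when $|x|,|t|\le R_0$ and $\mu$ is supported in $\{|p|\le R_0\}$.

Suppose that the premise of (1.3) holds at such a point $(x,t)$ for a set $S=\{p_i\}$ in that ball. Put $\tau=2/\lambda$ and $s=t-\tau$, and define $q_i$ by $u_x(x,t;q_i)=p_i$. Then $|q_i|\le\frac54R_0+\frac14$. If $\lambda$ exceeds a threshold depending only on $R_0$, $\varepsilon$ and $H$, Lemma 3.2 gives
$$
u\Big(x,t;\sum\alpha_iq_i\Big)\le\sum\alpha_iu(x,t;q_i)\quad\text{for all convex combinations.}\tag{3.9}
$$

Define
$$
f(y)=\max_i\{\langle q_i,y\rangle-u(x,t;q_i)\},\qquad g=f+\kappa\omega_R.
$$
The Lipschitz constant of $g$ is at most $\frac74R_0+\frac34\le R$, so $g\in\mathcal C(R,\kappa)$. Also
$$
f^*(q)=\min\Big\{\sum\alpha_iu(x,t;q_i):\ \sum\alpha_iq_i=q\Big\},
$$
where the minimum is over convex combinations and equals $+\infty$ if there are none. By (3.9), $u(x,t;\cdot)\le f^*$, with equality at every $q_i$. Hence $S\subset\mathcal M(x,t)$.

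For $\lambda$ beyond a further uniform threshold, $U_R$ is a supersolution at $(x,t)$ by hypothesis. Lemma 3.1 then gives $E\ge0$ on $\mathcal P(S)$. ∎

### 3.4 The criterion for all time

Iterating Theorem 3.4 would give a nested maximization with one vector per time step. The strict inequality in Lemma 3.3 makes the optimal pieces join into a single characteristic, so that one vector suffices.

**Theorem 3.5.** *Assume (H1) and (H2). If $H$ is Hopf-exact, then (P) holds. Conversely, $H$ is Hopf-exact in each of the following cases:*

*(a) (H3) and (P) hold;*

*(b) (P′) holds;*

*(c) $H$ is convex in $p$.*

*In particular, under (H1)–(H3), $H$ is Hopf-exact if and only if (P) holds.*

*In cases (a)–(c), the supremum in (1.2) is attained by a characteristic with $p(s)\in\partial g(\gamma(s))$. Every maximizer $v$ belongs to $\partial_x\varphi(x,t)$.*

Case (c) is the convex–concave setting of [1, 4]. Case (b) contains Hopf's formula for smooth $H(p)$, where $D=0$.

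*Proof.* Necessity follows from Theorem 3.4(i), since $U_R=U$ for short time. We prove sufficiency in five steps.

**Step 1: the lower bound.** Let $(\gamma,p)$ be a characteristic, and let $\dot\zeta=\langle p,\dot\gamma\rangle-H$. The function
$$
\ell(y,r)=\zeta(r)+\langle p(r),y-\gamma(r)\rangle\tag{3.10}
$$
is a subsolution. Indeed, (H2) gives
$$
\ell_r=-H(\gamma,p,r)-\langle H_x(\gamma,p,r),y-\gamma\rangle\le-H(y,p,r).
$$
If $g^*(p(s))<\infty$, choose $\zeta(s)=\langle p(s),\gamma(s)\rangle-g^*(p(s))$. Then $\ell(\cdot,s)\le g$, so $\ell\le\varphi$ by (F2). By (2.1), $\ell(x,t)=\mathcal G(v)$. Thus $U\le\varphi$, and $\mathcal G(v)=\varphi(x,t)$ implies $v\in\partial_x\varphi(x,t)$.

Fix $(x_0,T)$ with $T>s$. It remains to find a characteristic with
$$
\gamma(T)=x_0,\qquad p(s)\in\partial g(\gamma(s)),\qquad\varphi(x_0,T)=g(\gamma(s))+I.\tag{3.11}
$$

**Step 2: perturbation.** For $0<\delta\le1$, put $g_\delta=g+\delta\sqrt{1+|x|^2}$. In cases (a), (b), (c) respectively, put
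$$
H_\delta=H,\qquad H_\delta=H-\tfrac12\beta(t)|p|^2,\qquad H_\delta=H+\tfrac\delta2|p|^2,
$$
where $\beta(t)=\delta e^{\Lambda(t-T)}$ and $\Lambda>0$ is chosen below. Each $H_\delta$ satisfies (H1) and (H2). Let $\varphi_\delta$ be the corresponding solution.

By (F1), $\varphi$ and the $\varphi_\delta$ have a common spatial Lipschitz constant $L$ on $[s,T]$. Choose $c$ so that $|H_p|$ and $|\partial_pH_\delta|$ are at most $c(1+|x|)$ for $|p|\le L+1$ on this interval. Choose $\rho$ so that the sets in (F2) satisfy $x_0\in\Omega_T$, and put $R=\max(\rho,L+1,|s|,|T|)$. These constants are independent of $\delta$ and $\Lambda$.

We check that Lemma 3.3 applies to $H_\delta$. In case (a) this is assumed.

In case (c), $H_\delta$ satisfies (H3), and $E_\delta\le-\delta V/2$. For large $\lambda$ the premise of (1.3) therefore forces $S$ to be a single point, so (P) holds.

In case (b), we have $F_\delta=F+\beta\langle H_x,2\bar p-p\rangle+\frac12\Lambda\beta|p|^2$. On the set $|x|,|p|,|t|\le5R$, this gives
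$$
E_\delta=E+\tfrac12\beta V,\qquad D_\delta\ge D+(\tfrac12\Lambda-C)\beta V,
$$
with $C$ independent of $\delta$ and $\Lambda$. Let $\lambda_1$ be the constant in (P′) for $5R$, and take $\Lambda=\lambda_1+2C+2$. If $E_\delta<\beta V/2$, then $E<0$, and so $D_\delta\ge\lambda_1E_\delta+\beta V$. Thus Lemma 3.3(b) applies with $\eta=\frac12\min_{|t|\le5R}\beta$.

In Steps 3 and 4 we fix $\delta$ and omit it from the notation.

**Step 3: local representation with a uniform time step.** Along a characteristic of one of the solutions $u$ of §3.2, the Hessian $Y=u_{xx}$ satisfies
$$
\dot Y=-H_{xx}-N^{\top}Y-YN,\qquad N=H_{px}+\tfrac12H_{pp}Y.
$$
Here $2|N|\le C_1=C_1(R,H)$. Suppose that $u$ starts at time $a$, and let $\dot Z=NZ$ with $Z(a)=\mathrm{Id}$. By (H2), $Z^\top YZ$ is nondecreasing. Hence
$$
u_{xx}(x,r;q)\ge\kappa e^{-C_1(r-a)}\,\mathrm{Id}\qquad(|x|\le R,\ |q|\le4R).\tag{3.12}
$$

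Choose $\kappa_1>0$ such that $4\kappa_1(R+1)\le1$ and $g$ is $\kappa_1$-convex on $\Omega_s$. Put $\kappa(r)=\kappa_1e^{-C_1(r-s)}$, and take $\tau_1$ from Lemma 3.3 with $\kappa_0=\kappa(T)$.

Suppose that $\varphi(\cdot,a)$ is $\kappa$-convex on $\Omega_a$, with $\kappa=\kappa(a)$. Extend $\varphi(\cdot,a)-\frac\kappa2|x|^2$ from $\Omega_a$ to a convex $(L+\kappa R)$-Lipschitz function $f$. Then $f+\kappa\omega_R\in\mathcal C(R,\kappa)$.

By Lemmas 3.1 and 3.3, the envelope (3.5) started at time $a$ is a viscosity solution. By (3.4), all its members have gradient at most $L+1$ on $B_R$. So (F2) gives
$$
\varphi(x,r)=\max_q\{u(x,r;q)-f^*(q)\}\qquad\big(x\in\overline\Omega_r,\ a\le r\le\min(a+\tau_1,T)\big).\tag{3.13}
$$
By (3.12), $\varphi(\cdot,r)$ is $\kappa(r)$-convex on $\Omega_r$ for these $r$. By induction, (3.13) is available from every starting time $a\in[s,T)$, with the same $\tau_1$.

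**Step 4: the optimal pieces join.** Let $s<t\le T$, $x\in\Omega_t$ and $a=\max(s,t-\tau_1)$. Let $w=u(\cdot,\cdot;q)-f^*(q)$ attain the maximum in (3.13) at $(x,t)$, and let $(\gamma,p)$ be its characteristic through this point. The speed bound gives $\gamma(r)\in\Omega_r$ on $[a,t]$. We claim that
$$
\varphi(\gamma(r),r)=w(\gamma(r),r)\qquad(a\le r\le t).\tag{3.14}
$$

Take $\ell$ as in (3.10), with $\zeta(r)=w(\gamma(r),r)$. On $\overline\Omega_r$ we have $\ell\le w\le\varphi$. By (3.12), the first inequality is strict away from $\gamma(r)$. If (3.14) failed at some $r$, then $\varphi-\ell$ would have a positive minimum on $\overline\Omega_r$. By (F2), this would give $\varphi(x,t)>\ell(x,t)=w(x,t)$, a contradiction. So (3.14) holds, and $p(r)$ is a subgradient of $\varphi(\cdot,r)|_{\Omega_r}$ at $\gamma(r)$.

Next let $a<r<t$, and let $w_1$ be any maximizing member of (3.13) at $(\gamma(r),r)$, with momentum $p_1$ there. By (3.14), the function $w_1-w$, restricted to $\gamma$, has an interior maximum at $r$. Its derivative there is $\Gamma(p(r),p_1)$, which must therefore vanish. Lemma 3.3 forces $p_1=p(r)$. Thus $\varphi(\cdot,r)$ is differentiable at $\gamma(r)$, with gradient $p(r)$.

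If $a>s$, repeat the construction from $(\gamma(t'),t')$, where $t'=t-\tau_1/2$. The new terminal momentum is a subgradient at a point of differentiability, so it equals $p(t')$. The new characteristic therefore continues the old one.

Starting from $(x_0,T)$, we reach time $s$ after finitely many steps. By (3.14), the derivative of $\varphi$ along the resulting characteristic is $\langle p,\dot\gamma\rangle-H$, and $p(s)\in\partial g(\gamma(s))$. This is (3.11) for the perturbed problem.

**Step 5: passage to the limit.** Comparing $\varphi$ with $\varphi_\delta\pm C\delta(1+t-s)$ by (F2) shows that $\varphi_\delta(x_0,T)\to\varphi(x_0,T)$. The terminal momenta found in Step 4 are bounded by $L+1$. Along a subsequence, the characteristics and their actions therefore converge to a characteristic of $H$ and its action. Finally, $p_\delta(s)$ lies within $\delta$ of $\partial g(\gamma_\delta(s))$, and the graph of $\partial g$ is closed. This proves (3.11). ∎

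**Remark 1.** Convex data that are not Lipschitz are covered as long as $U$ stays locally bounded. Let $H$ satisfy (H1) and (H2) and be Hopf-exact, and let $g$ be finite and convex. Define $g_n$ by $g_n^*=g^*$ on $\overline B_n$ and $g_n^*=+\infty$ elsewhere. The associated functions (1.2) increase to $U$. They are viscosity solutions, and they are convex in $x$ by Step 1. On any open set where $U$ is locally bounded, they are locally equi-Lipschitz in $x$ by convexity, and in $t$ by the equation. Hence $U$ is a viscosity solution there.

**Remark 2.** Assumption (H3) cannot be deleted from the equivalence. For $H=t^3p^2$ in one dimension, $E=-t^3V$ and $D=-3t^2V$. Since $3t^2-\lambda t^3\le4/\lambda^2$ for $t>0$, condition (P) holds. However, for $g=|x|$ and $s=-1$,
$$U=\max_{|q|\le1}\{xq+\tfrac14(1-t^4)q^2\}.$$
At $x=0$ and $0<t<1$, the maximizers are $\pm1$ and $E<0$. So $U$ is not a supersolution.

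## 4 Explicit Classes of Hamiltonians

### 4.1 An infinitesimal consequence of (P)

Let $\partial_e$ denote differentiation with respect to $p$ in the direction $e$. Define
$$
D_0(e)=\langle H_x,\partial_e^2H_p\rangle-\langle H_p,\partial_e^2H_x\rangle+2\langle\partial_eH_x,\partial_eH_p\rangle-\partial_e^2H_t.
$$
This is $\partial_e^2F$ at $p=\bar p$.

**Lemma 4.1.** *Assume (P). At every point where $H_{pp}$ is indefinite, $\langle H_{pp}e,e\rangle=0$ implies $D_0(e)\ge0$.*

*Proof.* Suppose that a unit null vector $e$ has $D_0(e)=-4\varepsilon<0$. Since $H_{pp}$ is indefinite, $e$ is a limit of unit vectors $e'$ with $\langle H_{pp}e',e'\rangle>0$. Given any $\lambda$, choose such an $e'$ with
$$-\lambda\langle H_{pp}e',e'\rangle>D_0(e')+2\varepsilon.$$
For $S=\{p,p+\sigma e'\}$, Taylor's formula gives
$$E/V\to-\tfrac12\langle H_{pp}e',e'\rangle,\qquad D/V\to\tfrac12D_0(e')\qquad(\sigma\to0),$$
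uniformly in the weights. For small $\sigma$, the premise of (1.3) holds and its conclusion fails. ∎

We also use the classical fact that a quadratic form vanishing on the null cone of an indefinite quadratic form is a scalar multiple of that form.

### 4.2 Separable Hamiltonians

Without a potential, Hopf's formula holds for every $h$. One coercive potential reduces the possibilities to three.

**Theorem 4.2.** *Let $h$ be smooth. Let $W$ be smooth, convex and Lipschitz, with $W(x)\to\infty$ as $|x|\to\infty$. Then $H=h(p)-W(x)$ is Hopf-exact if and only if $h$ is convex, concave, or a polynomial of degree at most two.*

*Proof.* Assumptions (H1) and (H2) hold, and
$$
D=\Big\langle H_x,\int h_p\,d\mu-h_p(\bar p)\Big\rangle.
$$
If $h$ is quadratic, then $D=0$. If $h$ is concave, then $E\ge0$. In both cases (P′) holds. Together with Theorem 3.5(c), this proves sufficiency.

Conversely, suppose that $H$ is Hopf-exact, so that (P) holds, and that $h$ is neither convex nor concave. A coercive convex function satisfies $W\ge c|x|-C$ with $c>0$. Hence $H_x=-\nabla W$ takes every value in some ball about the origin.

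By [10, Proposition 2.5], a $C^2$ function that is neither convex nor concave either has an indefinite Hessian somewhere, or is neither convex nor concave along some line. We treat these two cases.

*Case 1: the open set $O$ where $h_{pp}$ is indefinite is nonempty.* Here $D_0(e)=\langle H_x,\partial_e^2h_p\rangle$. Applying Lemma 4.1 for all $x$ gives $\partial_e^2h_p=0$ on $O$ for every null vector $e$. Hence, at each point of $O$, $h_{ijk}=h_{ij}w_k$ for some vector $w$.

Symmetry of third derivatives gives $h_{ij}w_k=h_{ik}w_j$. If $w\ne0$, this makes $h_{pp}$ of rank at most one, which is impossible on $O$. Thus $h_{pp}$ is constant on each component of $O$. By continuity, such a component is also closed, so it equals $\mathbb R^d$. Therefore $h$ is quadratic.

*Case 2: some $k(\sigma)=h(p_*+\sigma e)$ is neither convex nor concave.* We derive a contradiction. After reversing $e$ if necessary, there are $a<b$ with $k''(a)>0>k''(b)$. Put
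$$
\Phi(\sigma_0,\sigma)=k(\sigma)-k(\sigma_0)-k'(\sigma_0)(\sigma-\sigma_0),\qquad m=\sup\{\sigma<b:k''(\sigma)>0\}.
$$
Then $m<b$ and $\Phi(m,b)<0$. So the set of $\sigma_0<b$ with $k''(\sigma_0)>0$ and $\Phi(\sigma_0,b)<0$ is open and nonempty.

On this set, $\partial_{\sigma_0}\Phi=-k''(\sigma_0)(\sigma-\sigma_0)\ne0$ for $\sigma>\sigma_0$. By the parametric form of Sard's theorem, we can choose $\sigma_0$ in it so that $0$ is a regular value of $\Phi(\sigma_0,\cdot)$ on $(\sigma_0,b)$. Let $\sigma_1$ be the first zero in that interval. Then $\Phi(\sigma_0,\cdot)>0$ on $(\sigma_0,\sigma_1)$, and $\partial_\sigma\Phi(\sigma_0,\sigma_1)<0$.

Let $p_j=p_*+\sigma_je$. For the measures $\mu_\theta$ on $\{p_0,p_1\}$, we have $E=\Phi(\sigma_0,\sigma_0+\theta(\sigma_1-\sigma_0))$. Thus $E/V$ is positive on $(0,1]$ and zero at $\theta=0$. Also $\partial_\theta D|_{\theta=0}=\langle H_x,w\rangle$, where
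$$
w=h_p(p_1)-h_p(p_0)-h_{pp}(p_0)(p_1-p_0).
$$
This vector is nonzero, because
$$\langle w,e\rangle=\partial_\sigma\Phi(\sigma_0,\sigma_1)-k''(\sigma_0)(\sigma_1-\sigma_0)<0.$$

Choose $x$ with $\langle H_x,w\rangle<0$. Then $D/V$ is negative at $\theta=0$. So there is $\varepsilon>0$ such that, for all large $\lambda$,
$$\lambda E/V>D/V+\varepsilon\quad\text{on }[0,1].$$
For each such $\lambda$, this inequality persists if $\sigma_1$ is replaced by a slightly smaller $\sigma_1'$. But then $\partial_\theta E|_{\theta=0}=-\Phi(\sigma_0,\sigma_1')<0$, which contradicts (1.3). ∎

### 4.3 Differential games with quadratic control costs

Suppose that two players enter the dynamics linearly, through matrices $M_1$ and $M_2$, and have quadratic control costs. The Hamiltonian then has the form
$$
H=\tfrac12\langle A(x,t)p,p\rangle+\langle b(x,t),p\rangle+c(x,t),\qquad A=M_1M_1^\top-M_2M_2^\top.\tag{4.1}
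$$
If $A$ is invertible, (H3) holds. Write $b_x$ for the Jacobian matrix of $b$.

**Theorem 4.3.** *Let the coefficients in (4.1) be smooth, with $A$ symmetric, invertible and indefinite everywhere. Then (P) holds if and only if $A$ is independent of $x$ and, at every $(x,t)$,*
$$
2\langle b_xAe,e\rangle\ge\langle A_te,e\rangle\qquad\text{whenever }\langle Ae,e\rangle=0.\tag{4.2}
$$

*Proof.* Assume (P) and fix $t$. Let $A_\zeta$ be the $x$-derivative of $A$ in the direction $\zeta$, and put $T(e_1,e_2,e_3)=\langle A_{Ae_3}e_1,e_2\rangle$.

The quantity $D_0(e)$ is affine in $p$, with linear part $2T(p,e,e)-T(e,e,p)$. By Lemma 4.1, this linear part vanishes for every null vector $e$. Hence there is a smooth vector field $w(x)$ with
$$2T(p,e,e)-T(e,e,p)=2\langle w,p\rangle\langle Ae,e\rangle.$$
Polarizing in $e$ gives
$$
T(p,e,e')+T(p,e',e)-T(e,e',p)=2\langle w,p\rangle\langle Ae,e'\rangle.
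$$
Add the same identity with $p$ and $e$ exchanged, and put $\zeta=Ae'$. The result is
$$A_\zeta=w\zeta^\top+\zeta w^\top.$$

For $k\ne l$, the $(k,k)$ and $(k,l)$ entries of $\partial_l\partial_kA=\partial_k\partial_lA$ give $\partial_lw_k=0$ and $\partial_kw_k=\partial_lw_l$. Since $d\ge2$, it follows that $w=a+mx$ for a constant vector $a$ and a constant $m$. Thus
$$A=A_0+ax^\top+xa^\top+m\,xx^\top.$$
With $G=A_0^{-1}$, the matrix determinant lemma gives
$$
\frac{\det A}{\det A_0}=(1+\langle Ga,x\rangle)^2+(m-\langle Ga,a\rangle)\langle Gx,x\rangle.
$$
The null vectors of $G$ span $\mathbb R^d$. If $a\ne0$, one of them satisfies $\langle Ga,x\rangle=-1$, which makes $A$ singular. So $a=0$. Since $\langle Gx,x\rangle$ takes every real value, $m=0$ as well. Therefore $A$ is independent of $x$. Now
$$D_0(e)=2\langle b_xAe,e\rangle-\langle A_te,e\rangle,$$
and Lemma 4.1 gives (4.2).

Conversely, let $A=A(t)$ and assume (4.2). Then $F$ is a quadratic polynomial with Hessian form $D_0$. For $\mu=\sum\alpha_i\delta_{p_i}$,
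$$
E=-\tfrac14\sum_{i,j}\alpha_i\alpha_j\langle A(p_i-p_j),p_i-p_j\rangle.
$$
If (1.3) fails, some difference $p_i-p_j$ has a unit direction $e$ with $\langle Ae,e\rangle>0$. The premise of (1.3), applied to that pair, gives
$$-\lambda\langle Ae,e\rangle\ge D_0(e)+2\varepsilon.$$
If this happened along a sequence $\lambda\to\infty$ with $(x,t)$ bounded, a subsequence would converge to a unit null vector with $D_0(e)\le-2\varepsilon$. This contradicts (4.2). ∎

**Example 1.** Let $A$ be any constant symmetric matrix, and let $W$ be smooth, convex and Lipschitz. Then $\frac12\langle Ap,p\rangle-W(x)$ has $D=0$. It is Hopf-exact by Theorem 3.5(b), in every dimension and for every signature.

**Example 2.** For the same $W$ in dimension two, consider
$$H=\tfrac12(p_1^2-p_2^2)+m(x_1p_1-x_2p_2)-W(x).$$
Here $D_0(e)=2m|e|^2$. By Theorems 3.5 and 4.3, $H$ is Hopf-exact if and only if $m\ge0$. Linear dynamics alone therefore do not justify (1.2).

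**Example 3.** For $H=\frac13p^3+mx$ in one dimension, $D=mV$. If $m\ge0$, then (P′) holds. If $m<0$, the sets $S=\{0,\sigma\}$ with small $\sigma>0$ violate (1.3) for $\varepsilon=|m|/2$, since $E/V$ is negative and of order $\sigma$. So $H$ is Hopf-exact if and only if $m\ge0$.

## 5 A Counterexample to the Pseudoconvexity Conjecture

The conjecture in [1, §3.4] assumes that $H\in C^2$ and that $g\in C^2$ is convex and coercive. It also assumes that, for every $(x,t)$, the function
$$v\mapsto H(x,v,t)-\langle H_x(x,v,t),x\rangle\tag{5.1}$$
satisfies Jensen's inequality for convex combinations of maximizers of $\mathcal G$. Its conclusion is that, with $s=0$, there is $t_0>0$ such that $\varphi=U$ on $\mathbb R^d\times(0,t_0)$.

**Theorem 5.1.** *Let $d=1$ and $H=x(\cos p-2)$. There is a smooth, convex, coercive, Lipschitz function $g$ for which no such $t_0$ exists.*

This Hamiltonian satisfies (H1) and (H2), and (5.1) vanishes identically. The conjecture therefore also fails with the direction of Jensen's inequality reversed.

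*Proof.* Let $P_t(q)$ solve $\dot P=2-\cos P$ with $P_0=q$. The functions $xP_t(q)$ are classical solutions, and
$$U(x,t)=\max_q\{xP_t(q)-g^*(q)\}.$$
Differentiation in $q$ gives
$$
P_t'=\frac{2-\cos P_t}{2-\cos q}\in[\tfrac13,3],\qquad P_t''=\frac{(2-\cos P_t)(\sin P_t-\sin q)}{(2-\cos q)^2}.
$$

For $n\ge1$, put $q_n=\frac\pi2-4^{-n}$, and define $t_n$ by $P_{t_n}(q_n)=\frac\pi2+\frac124^{-n}$. Then $0<t_n\le\frac324^{-n}$. At $q_n$ we have $P_{t_n}''>0$ and $\cos P_{t_n}<0$. Choose $q_n'\in(q_n,q_{n+1})$ so that both inequalities hold on $[q_n,q_n']$.

Let $d_n(q)$ be the distance from $q$ to $\{q_n,q_n'\}$. On $[q_n,q_n']$, the function $P_{t_n}$ lies below its chord by at least $c_nd_n(q)$, for some $c_n>0$. Put $\eta_n=\min(1,c_n/2)$ and $y_n=1000^n$.

Choose $g$ with a smooth nondecreasing derivative such that
$$
g'=-1\text{ on }(-\infty,0],\qquad g'=q_n\text{ on }[\tfrac{y_n}{10},y_n-\eta_n],\qquad g'=q_n'\text{ on }[y_n+\eta_n,10y_n].
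$$
Then $g$ is convex, coercive and Lipschitz. Within its domain, $g^*$ has slopes at most $y_n/10$ to the left of $q_n$, and at least $10y_n$ to the right of $q_n'$. Between these points its slopes lie in $[y_n-\eta_n,y_n+\eta_n]$. So on $[q_n,q_n']$ it lies below its chord by at most $2\eta_nd_n(q)$.

Choose $x_n$ so that $\Psi=x_nP_{t_n}-g^*$ takes equal values at $q_n$ and $q_n'$. Then $\frac13(y_n-1)\le x_n\le3(y_n+1)$, and hence
$$y_n/10<x_nP_{t_n}'<10y_n.$$
Thus $\Psi$ increases up to $q_n$ and decreases after $q_n'$. Between them,
$$\Psi(q)\le\Psi(q_n)-(x_nc_n-2\eta_n)\,d_n(q)\le\Psi(q_n).$$
Both $q_n$ and $q_n'$ are therefore global maximizers at $(x_n,t_n)$.

The average $w$ of the two corresponding classical solutions touches $U$ from below at $(x_n,t_n)$. Between their momenta, $H_{pp}=-x_n\cos p>0$. Strict convexity gives $w_t+H(x,w_x)<0$ at the touching point. So $U$ is not a supersolution at $(x_n,t_n)$. Since $t_n\to0$, the theorem follows. ∎

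The example extends to every dimension by taking $H=x_1(\cos p_1-2)$ and the data $g(x_1)+(1+x_2^2+\dots+x_d^2)^{1/2}$. The points $x_n$ tend to infinity because fixed $C^2$ data give a classical solution for a short time on each bounded set. When (P) fails, Theorem 3.4(i) gives failures at arbitrarily short times inside one bounded set, with data from one class $\mathcal C(R,\kappa)$.

## References

[1] Y. T. Chow, J. Darbon, S. Osher, W. Yin, *Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton–Jacobi equations*, J. Comput. Phys. 387 (2019); arXiv:1704.02524.

[2] E. Hopf, *Generalized solutions of non-linear equations of first order*, J. Math. Mech. 14 (1965), 951–973.

[3] M. Bardi, L. C. Evans, *On Hopf's formulas for solutions of Hamilton–Jacobi equations*, Nonlinear Anal. 8 (1984), 1373–1381.

[4] R. T. Rockafellar, P. R. Wolenski, *Convexity in Hamilton–Jacobi theory I, II*, SIAM J. Control Optim. 39 (2000).

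[5] I. Yegorov, P. Dower, *Perspectives on characteristics based curse-of-dimensionality-free numerical approaches for solving Hamilton–Jacobi equations*, arXiv:1711.03314.

[6] M. Laurière, J. Yang, *Dual approaches to stochastic control via SPDEs and the pathwise Hopf formula*, arXiv:2604.08155.

[7] I. V. Rublev, *Generalized Hopf formulas for the nonautonomous Hamilton–Jacobi equation*, Comput. Math. Model. 11 (2000), 391–400.

[8] N. Hoang, N. M. Nam, *Layered viscosity solutions of nonautonomous Hamilton–Jacobi equations: semiconvexity and relations to characteristics*, arXiv:1204.5628.

[9] P. Bernard, *Semi-concave singularities and the Hamilton–Jacobi equation*, Regul. Chaotic Dyn. 18 (2013); arXiv:1406.0793.

[10] V. Roos, *Non-existence of global characteristics for viscosity solutions*, Anal. PDE 13 (2020); arXiv:1807.01038.

[11] M. G. Crandall, P.-L. Lions, *Viscosity solutions of Hamilton–Jacobi equations*, Trans. Amer. Math. Soc. 277 (1983), 1–42.

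[12] M. Bardi, I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.

[13] A. I. Subbotin, *Generalized Solutions of First-Order PDEs*, Birkhäuser, 1995.
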